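\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fix}{fix}

\title{A Short Convergence Proof for the Primal-Dual Method of
Multipliers with Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the result of Heusdens and Zhang that
the generalised primal-dual method of multipliers (GPDMM) converges under both
synchronous and stochastic updates. We keep their hypotheses: the spaces are
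arbitrary real Hilbert spaces, the cones are closed and convex, the cost has a
uniformly monotone subdifferential, and the iteration has a fixed point. The
proof works directly on the update equations. Every iteration splits the vector
of transmitted variables in two ways, one satisfying the optimality conditions
at the nodes and the other those on the edges. Comparing the two splittings
identifies the limit and yields a descent inequality. Stochastic updates then
take one telescoping sum per edge. The argument needs no dual problem,
resolvent calculus, conditional expectation or martingale, and it avoids two
steps of the original proof that fail in general.
\end{abstract}

\section{Introduction}

Many tasks in sensor networks, power systems and machine learning ask a group
of devices to minimise a sum of private costs while communicating with their
neighbours only \cite{boyd}. Such devices seldom share a clock, and their
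messages can be lost. A convergence guarantee for a distributed solver should
therefore cover the case in which a random subset of the variables is refreshed
at each step.

The solver studied here is the primal-dual method of multipliers (PDMM)
\cite{zhang}, which was proposed for linear equality constraints between
neighbouring nodes. Sherson, Heusdens and Kleijn \cite{sherson} identified it
as Peaceman-Rachford splitting \cite{lions} of a lifted dual problem, and
stochastic updates were analysed in \cite{jordan}. Heusdens and Zhang extended
the method to linear inequalities \cite{ineq} and then, under the name GPDMM,
to constraints given by closed convex cones \cite{conic}. Their main result
\cite[Propositions 1 and 2]{conic} is that the primal iterates converge
strongly to the solution, almost surely in the stochastic case, if the cost has
a uniformly monotone subdifferential and the iteration has a fixed point.

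The standard theorems do not apply as stated. The one for Peaceman-Rachford
splitting \cite[Proposition 26.13]{bauschke} asks for a uniformly monotone dual
operator, a property that the lifting destroys in general. Those for random
coordinate updates \cite{iutzeler,combettes}, used for lossy networks in
\cite{bastianello}, ask for averaging. The proof in \cite{conic} therefore
proceeds in stages. It expresses the updates as reflected resolvents of two
maximally monotone dual operators, which involves computing a projection with
Lagrange multipliers. It then derives a descent inequality, and treats
feasibility of the limit by following two consecutive iterations. For
stochastic updates it introduces a weighted norm, constructs a
supermartingale, and applies Markov's inequality and the Borel-Cantelli lemma.

\subsection{Main contribution}

We prove both propositions under their original hypotheses. The proof is
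simpler in three respects.
\begin{enumerate}
\item It starts from the updates that the nodes execute. One optimality
condition and one conic decomposition replace the passage through the dual
operators and the projection lemma.
\item The limit is identified algebraically. Each iteration produces two pairs
of vectors with the same sum. At a fixed point they also have the same
difference, so they coincide, and this gives feasibility and optimality
together.
\item For stochastic updates we telescope along each edge before taking
expectations. The only probabilistic tools left are the product rule for
independent variables and monotone convergence.
\end{enumerate}

The individual ingredients are known. The descent inequality is that of
\cite{ineq,conic}. Estimates of this type go back to Lions and Mercier
\cite{lions}, and the polarisation identity is applied to PDMM in
\cite{sherson}. Describing a splitting method and its fixed points by sums and
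differences of pairs comes from Minty \cite{minty} and from Eckstein and
Bertsekas \cite{eckstein}. The conic decomposition is used to simplify a
splitting method for cone programs in \cite{odonoghue}. The inverse
probabilities in our stochastic bound are the weights of Iutzeler, Bianchi,
Ciblat and Hachem \cite{iutzeler}. Our contribution is the shorter route from
the update equations to the theorem.

\subsection{Organisation of the paper}

Section~\ref{sec:pre} collects the facts we use, and Section~\ref{sec:problem}
states the problem. Section~\ref{sec:split} recalls the algorithm and exhibits
the two splittings. Synchronous convergence is proved in
Section~\ref{sec:conv} and stochastic convergence in Section~\ref{sec:stoch}.
Section~\ref{sec:ex} examines the two steps of the original proof that we
avoid, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:pre}

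\subsection{Notations and functional properties}

Our notation is close to that of \cite{conic}. All spaces are real Hilbert
spaces of arbitrary dimension, and $\to$ means convergence in norm. We write
$\Gamma_0(\Hs)$ for the closed, proper and convex functions on $\Hs$,
$\partial f$ for the subdifferential of $f$, $C^*$ for the adjoint of $C$, and
$\fix T$ for the set of fixed points of $T$. The indicator function of a closed
convex set $S$ is $\iota_S$, and the projection onto it is $\Pi_S$. The polar
of a cone $K$ is
$K^\circ=\{v \mid (\forall w\in K)\ \ip{v}{w}\le 0\}$.

We use two facts from convex analysis. The first is Moreau's decomposition
\cite{moreau}: if $K$ is a nonempty closed convex cone, then every vector $s$
satisfies
\begin{equation}
s=\Pi_K s+\Pi_{K^\circ}s,\qquad \ip{\Pi_K s}{\Pi_{K^\circ}s}=0.
\label{eq:moreau}
\end{equation}
The second is Fermat's rule \cite{bauschke}: if $f\in\Gamma_0(\Hs)$ and
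$q:\Hs\to\R$ is convex and Fr\'echet differentiable, then $x$ minimises $f+q$
if and only if $-\nabla q(x)\in\partial f(x)$.

\subsection{Uniform monotonicity}

\begin{definition}
Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing and vanish only at $0$. We
call $\partial f$ uniformly monotone with modulus $\phi$ if
\begin{equation}
\ip{g-g'}{x-x'}\ge\phi(\|x-x'\|)
\label{eq:um}
\end{equation}
whenever $g\in\partial f(x)$ and $g'\in\partial f(x')$.
\end{definition}

For any nonnegative sequence $(t_k)_{k\in\N}$ we have
\begin{equation}
\sum_{k\in\N}\phi(t_k)<\infty\quad\Rightarrow\quad t_k\to0,
\label{eq:sum}
\end{equation}
since each $k$ with $t_k\ge\epsilon>0$ adds at least $\phi(\epsilon)>0$ to the
sum.

\section{Problem Setting}
\label{sec:problem}

On a finite undirected graph $(\V,\E)$, the problem of \cite{conic} reads
\begin{equation}
\begin{array}{ll}
\text{minimise} & f(x)\\[1mm]
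\text{subject to} & A_{ij}x_i+A_{ji}x_j-b_{ij}\in K_{ij},\quad \{i,j\}\in\E.
\end{array}
\label{eq:primal}
\end{equation}
Here $x=(x_i)_{i\in\V}$ belongs to $\Hs=\bigoplus_{i\in\V}\Hs_i$. Each edge
carries a space $\G_{ij}$, a vector $b_{ij}\in\G_{ij}$ and a nonempty closed
convex cone $K_{ij}\subseteq\G_{ij}$, none of which depends on the order of $i$
and $j$. The maps $A_{ij}:\Hs_i\to\G_{ij}$ are linear and continuous. The cost
is $f(x)=\sum_{i\in\V}(f_i(x_i)+\iota_{N_i}(x_i))$, where $N_i$ is the set
defined by the local inequality constraints of node $i$. We assume throughout,
as the two propositions of \cite{conic} do, that $f\in\Gamma_0(\Hs)$ and that
$\partial f$ is uniformly monotone with modulus $\phi$.

Let $\bar\E$ contain both orientations of every edge, and let
$\bar\G=\bigoplus_{(i,j)\in\bar\E}\G_{ij}$ and
$\bar K=\prod_{(i,j)\in\bar\E}K_{ij}$. The entry of $z\in\bar\G$ at $e=(i,j)$
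is written $z_e$ or $z_{i|j}$. Define $C:\Hs\to\bar\G$, $d\in\bar\G$ and the
self-adjoint permutation $P$ by
\[
(Cx)_{i|j}=A_{ij}x_i,\qquad d_{i|j}=\tfrac12 b_{ij},\qquad
(Pz)_{i|j}=z_{j|i}.
\]
We will work with the two cones
\[
M=\{\mu\in\bar K^\circ\mid P\mu=\mu\},\qquad
W=\{w\mid (I+P)w\in\bar K\}.
\]
The constraints in \eqref{eq:primal} say exactly that $Cx-d\in W$. Moreover,
for all $\mu\in M$ and $w\in W$,
\begin{equation}
\ip{\mu}{w}=\tfrac12\ip{\mu}{(I+P)w}\le0.
\label{eq:sign}
\end{equation}

\section{Splitting of the transmitted variables}
\label{sec:split}

Fix $c>0$. One iteration of GPDMM \cite[Algorithm 1]{conic} takes the auxiliary
variable $z\in\bar\G$ to $Tz$, where
\begin{subequations}
\label{eq:gpdmm}
\begin{align}
x(z)&=\arg\min_{x}\Big(f(x)+\ip{z}{Cx}+\frac c2\|Cx-d\|^2\Big),
\label{eq:x}\\
y&=z+2c\,(Cx(z)-d),\label{eq:y}\\
Tz&=\Pi_{\bar K^\circ}\big((I+P)y\big)-y.\label{eq:T}
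\end{align}
\end{subequations}
The entry $y_{i|j}$ is the message from node $i$ to node $j$. The minimiser in
\eqref{eq:x} exists and is unique; for completeness, the Appendix verifies this
known fact.

We split $y$ once according to \eqref{eq:y} and once according to
\eqref{eq:T}, by setting
\begin{align*}
u&=c\,(Cx(z)-d), & \lambda&=y-u,\\
\mu&=\tfrac12\Pi_{\bar K^\circ}\big((I+P)y\big), & w&=y-\mu.
\end{align*}
The input and the output of the iteration are then the two differences:
\begin{equation}
\lambda+u=y=\mu+w,\qquad z=\lambda-u,\qquad Tz=\mu-w.
\label{eq:split}
\end{equation}

\begin{lemma}
\label{lem:halves}
For every $z\in\bar\G$,
\begin{gather}
-C^*\lambda\in\partial f(x(z)),\label{eq:node}\\
\mu\in M,\qquad w\in W,\qquad \ip{\mu}{w}=0.\label{eq:edge}
\end{gather}
\end{lemma}

\begin{proof}
Since $\lambda=z+c(Cx(z)-d)$, \eqref{eq:node} is Fermat's rule for
\eqref{eq:x}. Let $s=(I+P)y$. The projection onto $\bar K^\circ$ acts entry by
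entry and $s_{i|j}=s_{j|i}$, so $\mu\in M$. Hence $(I+P)w=s-2\mu$, which by
\eqref{eq:moreau} lies in $\bar K$ and is orthogonal to $\mu$. Thus $w\in W$,
and the equality in \eqref{eq:sign} gives $\ip{\mu}{w}=0$.
\end{proof}

\begin{remark}
\label{rem:same}
The propositions of \cite{conic} are phrased for the map
$R_{cT_2}\circ R_{cT_1}$. Here $T_1=-C\partial f^*(-C^*\,\cdot)+d$, with $f^*$
the conjugate of $f$, $T_2=\partial\iota_M$, and $R_{cT_i}=2J_{cT_i}-I$ with
$J_{cT_i}=(I+cT_i)^{-1}$. This map is our $T$. Indeed, as
$\partial f^*=(\partial f)^{-1}$, the relation $\lambda'\in J_{cT_1}z$ means
that $\lambda'=z+c(Cx-d)$ for some $x$ with $-C^*\lambda'\in\partial f(x)$. By
Fermat's rule this holds precisely for $x=x(z)$ and $\lambda'=\lambda$, so
$R_{cT_1}z=y$. Next, \eqref{eq:sign} and \eqref{eq:edge} give
$\ip{v-\mu}{y-\mu}=\ip{v}{w}\le0$ for all $v\in M$. Hence
$\mu=\Pi_My=J_{cT_2}y$ and $R_{cT_2}y=Tz$. This remark only matches the two
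formulations and is not used in the proofs.
\end{remark}

\section{Convergence of the GPDMM algorithm}
\label{sec:conv}

Both convergence results rest on the following comparison of the two
splittings.

\begin{lemma}
\label{lem:main}
Let $z^*\in\fix T$. Then $x^*=x(z^*)$ is the unique solution of
\eqref{eq:primal}, and for every $z\in\bar\G$,
\begin{equation}
\|z-z^*\|^2-\|Tz-z^*\|^2\ge4c\,\phi(\|x(z)-x^*\|).
\label{eq:descent}
\end{equation}
\end{lemma}

\begin{proof}
Mark the vectors computed from $z^*$ with a star. By \eqref{eq:split}, the
pairs $(\lambda^*,u^*)$ and $(\mu^*,w^*)$ have the same sum and the same
difference, so they are equal. Hence \eqref{eq:edge} says that
$\lambda^*\in M$, that $x^*$ is feasible, and that
$\ip{\lambda^*}{Cx^*-d}=0$. For any feasible $x'$, \eqref{eq:node} and
\eqref{eq:sign} now give
\[
f(x')-f(x^*)\ge\ip{-C^*\lambda^*}{x'-x^*}=-\ip{\lambda^*}{Cx'-d}\ge0,
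\]
so $x^*$ is a solution. If $x'$ is also a solution, equality holds throughout.
Then $-C^*\lambda^*$ is a subgradient at $x'$ too, and \eqref{eq:um} forces
$x'=x^*$.

Write $\Delta\lambda=\lambda-\lambda^*$, and likewise for the other vectors.
Applying $\|a-b\|^2=\|a+b\|^2-4\ip{a}{b}$ to both splittings in
\eqref{eq:split}, we obtain
\begin{align*}
\|z-z^*\|^2&=\|\Delta y\|^2-4\ip{\Delta\lambda}{\Delta u},\\
\|Tz-z^*\|^2&=\|\Delta y\|^2-4\ip{\Delta\mu}{\Delta w}.
\end{align*}
By \eqref{eq:node} and \eqref{eq:um},
\begin{equation}
-\ip{\Delta\lambda}{\Delta u}=c\ip{-C^*\Delta\lambda}{\Delta x}
\ge c\,\phi(\|\Delta x\|),
\label{eq:gain}
\end{equation}
and by \eqref{eq:edge} and \eqref{eq:sign},
\[
\ip{\Delta\mu}{\Delta w}=-\ip{\mu}{w^*}-\ip{\mu^*}{w}\ge0.
\]
Subtracting the two identities gives \eqref{eq:descent}.
\end{proof}

\begin{proposition}[{\cite[Proposition 1]{conic}}]
\label{prop:sync}
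Let $\partial f$ be uniformly monotone, let $c>0$, suppose that
$\fix T\neq\emptyset$, and let $x^*$ be the solution of \eqref{eq:primal}. For
any $z^{(0)}\in\bar\G$, the iterates $z^{(k+1)}=Tz^{(k)}$ and
$x^{(k)}=x(z^{(k)})$ satisfy $x^{(k)}\to x^*$.
\end{proposition}

\begin{proof}
Take $z^*\in\fix T$. Summing \eqref{eq:descent} along the iterates gives
$4c\sum_{k}\phi(\|x^{(k)}-x^*\|)\le\|z^{(0)}-z^*\|^2$, and \eqref{eq:sum}
applies.
\end{proof}

\section{Stochastic coordinate descent}
\label{sec:stoch}

Asynchronous operation and lost messages are modelled by an i.i.d.\ sequence
$(\chi^{(k)})_{k\in\N}$ of random vectors in $\{0,1\}^{\bar\E}$ such that
\[
(\forall e\in\bar\E)\qquad p_e=\Pr\{\chi^{(0)}_e=1\}>0.
\]
The entries of one vector may depend on each other in any way. Starting from
$Z^{(0)}=z^{(0)}$, stochastic GPDMM sets $X^{(k)}=x(Z^{(k)})$ and
\begin{equation}
Z^{(k+1)}_e=
\begin{cases}
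(TZ^{(k)})_e, & \text{if }\chi^{(k)}_e=1,\\
Z^{(k)}_e, & \text{if }\chi^{(k)}_e=0.
\end{cases}
\label{eq:stoch}
\end{equation}

\begin{proposition}[{\cite[Proposition 2]{conic}}]
\label{prop:stoch}
Under the hypotheses of Proposition~\ref{prop:sync}, and for any
$z^{(0)}\in\bar\G$, the iterates \eqref{eq:stoch} satisfy $X^{(k)}\to x^*$
almost surely.
\end{proposition}

\begin{proof}
Take $z^*\in\fix T$, and let
\[
\delta_e(z)=\|z_e-z^*_e\|^2-\|(Tz)_e-z^*_e\|^2
\]
be the amount, possibly negative, by which updating entry $e$ lowers its
squared error. These amounts telescope, so for every outcome and every $n$,
\begin{equation}
\sum_{k<n}\chi^{(k)}_e\delta_e(Z^{(k)})\le\|z^{(0)}_e-z^*_e\|^2.
\label{eq:tele}
\end{equation}
The vector $Z^{(k)}$ is a function of $\chi^{(0)},\ldots,\chi^{(k-1)}$, so it
takes finitely many values and is independent of $\chi^{(k)}$. The $k$th term
in \eqref{eq:tele} therefore has mean $p_e\,\mathbb{E}\,\delta_e(Z^{(k)})$.
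Take expectations, divide by $p_e$ and sum over $e$. Since $\sum_e\delta_e(z)$
is the left-hand side of \eqref{eq:descent}, we get
\begin{equation}
4c\,\mathbb{E}\sum_{k<n}\phi(\|X^{(k)}-x^*\|)
\le\sum_{e\in\bar\E}\frac{\|z^{(0)}_e-z^*_e\|^2}{p_e}.
\label{eq:bound}
\end{equation}
By monotone convergence the infinite series has finite mean. It is thus finite
almost surely, and \eqref{eq:sum} applies.
\end{proof}

The same argument gives two extensions.

\begin{remark}[Averaging]
Replace $T$ in \eqref{eq:stoch} by $(1-\alpha)I+\alpha T$, where
$\alpha\in(0,1]$. By convexity of the squared norm, updating entry $e$ lowers
its squared error by at least $\alpha\delta_e(z)$. Hence \eqref{eq:bound} holds
with $\alpha p_e$ in place of $p_e$.
\end{remark}

\begin{remark}[Strictly convex costs]
If $\dim\Hs<\infty$, strict convexity of $f$ can replace uniform monotonicity
in both propositions, provided that the minimisers in \eqref{eq:x} exist.
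Uniqueness of $x(z)$ and of the solution is then immediate. The function
\[
D(x)=f(x)-f(x^*)+\ip{C^*\lambda^*}{x-x^*}
\]
is closed and convex, vanishes at $x^*$ and is positive elsewhere. Therefore
$\psi(t)=\min\{1,\inf_{\|x-x^*\|=t}D(x)\}$ is nondecreasing by convexity, and
positive for $t>0$ by compactness. The subgradient inequality at $x(z)$ gives
$\ip{-C^*\Delta\lambda}{\Delta x}\ge D(x(z))$, so \eqref{eq:gain} and all that
follows hold with $\psi$ in place of $\phi$.
\end{remark}

\section{Examples}
\label{sec:ex}

This section is not needed for the proofs. It shows that two steps in
\cite{conic} cannot be kept as written. Both examples use two nodes with scalar
variables, the constraint $x_1+x_2\le0$, and $c=1$. Then $C=I$ and $d=0$, and
the reflection $R_M=2\Pi_M-I$, which takes $y$ to $Tz$, maps $(s,s)$ to
$(|s|,|s|)$. In both examples $0\in\fix T$ and $x^*=0$.

\begin{example}
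The feasibility argument in \cite[Proposition 1]{conic} relies on the formula
\[
z^{(k+1)}=z^{(k-1)}+2c\big(Cx^{(k-1)}-d+R_M(Cx^{(k)}-d)\big).
\]
It is valid for equality constraints, where $R_M=P$ is a linear involution, but
not for general cones. Let $f_i(x_i)=\frac32x_i^2$, so that $x(z)=-z/4$ and
$y=z/2$. From $z^{(0)}=(4,4)$ we get $z^{(1)}=(2,2)$ and $z^{(2)}=(1,1)$,
whereas the formula predicts $z^{(2)}=(3,3)$.
\end{example}

\begin{example}
The Borel-Cantelli step in \cite[Proposition 2]{conic} uses
$\sum_k\mathbb{E}\|X^{(k)}-x^*\|^2<\infty$. This can fail, even when all
$p_e=1$. Let $f_i(x_i)=x_i^4/4$. Since $(a^3-b^3)(a-b)\ge(a-b)^4/4$, the
gradient of $f$ is uniformly monotone with modulus $\phi(t)=t^4/8$. From
$z^{(0)}=(\frac58,\frac58)$ we get $x^{(k)}=-(t_k,t_k)$, where $t_0=\frac12$
and
\[
t_{k+1}+t_{k+1}^3=t_k-t_k^3.
\]
It follows that $0<t_{k+1}<t_k$ and $t_{k+1}\ge t_k(1-2t_k^2)$. If
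$\sum_kt_k^2$ were finite, the product $\prod_k(1-2t_k^2)$ would be positive
and $t_k$ would stay away from $0$, contrary to Proposition~\ref{prop:sync}.
The argument must therefore be applied to $\phi(\|X^{(k)}-x^*\|)$, as in
\eqref{eq:bound}.
\end{example}

\section{Conclusions}
\label{sec:concl}

We have proved the convergence of synchronous and stochastic GPDMM, under the
hypotheses of Heusdens and Zhang, from the update equations alone. The node
update and the edge update split the same vector, and each enforces one half of
the optimality conditions. At a fixed point the two splittings agree, which
identifies the solution. Elsewhere their comparison gives a descent inequality,
and summing it edge by edge gives almost sure convergence.

\appendix[The primal update is well defined]

Let $F\in\Gamma_0(\Hs)$ be the function minimised in \eqref{eq:x}. Its
subdifferential $\partial F(x)=\partial f(x)+C^*(z+c(Cx-d))$ is uniformly
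monotone with modulus $\phi$, so $F$ has at most one minimiser. Existence is a
special case of \cite[Theorem 4.5]{liu}. A direct argument uses two standard
facts about a closed ball $B$ centred at a point $a$ with $F(a)<\infty$: the
function $F$ attains its minimum over $B$, and
$\partial(F+\iota_B)=\partial F+\partial\iota_B$
\cite[Chapters 11 and 16]{bauschke}.

Suppose that $F$ has no minimiser. For $n\ge1$, let $\xi_n$ minimise $F$ over
the ball of radius $n$ about $a$. An interior point would be a global
minimiser, so $\xi_n=a+nq_n$ with $\|q_n\|=1$, and
$-s_nq_n\in\partial F(\xi_n)$ for some $s_n\ge0$. The vector
$r_n=\xi_{n+1}-\xi_n$ satisfies $\|r_n\|\ge1$ and
$\ip{q_n}{r_n}\le1\le\ip{q_{n+1}}{r_n}$. Hence
\[
0<\phi(1)\le\ip{s_nq_n-s_{n+1}q_{n+1}}{r_n}\le s_n-s_{n+1}
\]
for every $n$, which contradicts $s_n\ge0$.

\end{document}
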